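\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\trip}[1]{\langle #1\rangle}

\begin{document}

\mainmatter

\title{Incentive Design for Ridesharing with Nonlinear Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Incentive Design for Ridesharing with Nonlinear Valuations}
\institute{}
\maketitle

\begin{abstract}
We study ridesharing where each commuter privately knows her probability of undertaking her trip and how her valuation depends on the probabilities of her fellow travellers. Payments may depend on who actually travels. Zhao, Ramchurn and Jennings gave an efficient and ex-post truthful mechanism for valuations that are linear in each probability. We prove a dichotomy for all domains of valuations that are closed under non-negative scaling and under adding affine functions. If every valuation is, in each probability, a difference of two Lipschitz convex functions, then an efficient, ex-post truthful and individually rational mechanism exists. If a single valuation for some ride violates this condition, then every ex-post truthful mechanism, even a randomized one, forms that ride with a probability that ignores the reports of all its members. No positive fraction of the optimal social welfare can then be guaranteed. Reliability thresholds fall in the second case. However, if two independent commitments of each commuter are observed, efficiency is restored for all bounded, piecewise smooth valuations, including thresholds.
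\end{abstract}

\section{Introduction}
\noindent The value of a shared ride depends on whether the other travellers turn up, and this dependence need not be linear. A rider who has to catch a flight may have no use for a driver whose reliability is below some threshold, while another may care less and less about reliability as it grows. A ridesharing system knows neither the commuters' reliability nor their attitudes towards it, so it has to elicit both.

Building on work in task allocation~\cite{Porter}, Zhao, Ramchurn and Jennings~\cite{ZRJ} proposed the commit-based-pay mechanism, which charges a commuter according to whether she undertakes her trip. Their main result is that this efficient mechanism is ex-post truthful if and only if the valuations are linear in each commuter's probability of commitment. They extended the result to general task allocation in~\cite{ZRJ2}. In both papers the necessity of linearity concerns one particular mechanism, and nonlinear attitudes such as thresholds are left open.

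Two other works are closest to ours. Cai \textit{et al.}~\cite{Cai} combine Groves payments with scoring rules to maximize the bidders' values plus a publicly known function of their beliefs. In their model a belief can be scored only for the outcome that is chosen, and the exact condition on the function is convexity in each belief. They also rule out deterministic approximations of a threshold objective. Cowgill~\cite{Cowgill} considers one agent, a binary decision and an event that is always observed. He shows that a given cutoff on the agent's stake is implementable exactly when it is locally a difference of convex functions of her belief, and he computes the least rent that this requires. He also shows that a mechanism which asks only for the belief must ignore it. In both characterizations the nonlinear function is fixed by the designer. In Cowgill's setting, for instance, any continuous cutoff can be replaced by a smooth one that is uniformly close to it. In ridesharing the function is the private information of another commuter, and we will see that no such approximation is then possible.

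For general interdependent valuations, Bergemann \textit{et al.}~\cite{Bergemann} let payments depend on an estimate of the state. Their mechanisms are exactly truthful if the state is revealed, or if the estimate is unbiased and utilities are linear in the state, and approximately truthful for consistent estimates. Jehiel \textit{et al.}~\cite{Jehiel} prove that only constant deterministic rules are ex-post implementable for generic valuations with multidimensional signals, when payments depend on reports alone. Their theorem does not apply once commitments are observed.

In this paper we consider all ex-post truthful mechanisms whose payments may depend on the commitments of all commuters, whatever their allocation policy. We obtain the following results.
\begin{itemize}
\item An efficient, ex-post truthful and individually rational mechanism exists if the valuations are \emph{DC in commitment}, i.e., a difference of two Lipschitz convex functions in each probability (Theorem~\ref{thm_suff}). This covers all twice continuously differentiable valuations. The mechanism combines the payments of~\cite{Cai} with the convex rent of~\cite{Cowgill}.
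\item Our main result is a converse that covers inefficient and randomized mechanisms. Suppose that the domain is closed under non-negative scaling and under adding affine functions. If one valuation for a ride is not DC in commitment, then the probability of forming that ride cannot depend on the reports of its members (Theorem~\ref{thm_main}). A failure of the condition at a single, publicly known point is enough. On such a domain, either the optimal social welfare is attainable or no positive fraction of it can be guaranteed (Corollary~\ref{cor}).
\item If the mechanism observes two independent commitments of each commuter, then efficiency, ex-post truthfulness and individual rationality are attainable for all bounded, piecewise smooth valuations, including thresholds (Theorem~\ref{thm_two}).
\end{itemize}

Section~\ref{sect_model} sets up the model. Section~\ref{sect_mech} gives the mechanism and Section~\ref{sect_nec} proves the converse. Section~\ref{sect_two} treats two observations, and Section~\ref{sect_con} concludes.

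\section{The Ridesharing Model}
\label{sect_model}
\noindent We follow the model of~\cite{ZRJ}, with the rides made explicit. There is a finite set $N$ of commuters and a finite set of possible \textbf{rides}. A ride $R$ specifies a set $N(R)$ of at least two members, together with their roles and schedules. An \textbf{allocation} is a set of rides with disjoint memberships. The set $\mathcal{A}$ of feasible allocations contains the empty allocation and each single ride.

The \textbf{trip} (or type) of commuter $i$ is $\theta_i=(v_i,p_i)$, where $p_i\in[0,1]$ is her \textbf{probability of commitment}. For each ride $R$ with $i\in N(R)$, her valuation $v_i$ specifies a bounded real function $v_{i,R}$ of the probabilities $(p_j)_{j\in N(R)\setminus\{i\}}$. Her value $v_i(a,p)$ for an allocation $a$ is $v_{i,R}(p_{-i})$ if she is a member of some $R\in a$, and zero otherwise. She knows her own probability, so any dependence on $p_i$ has already been substituted into $v_{i,R}$. Externalities between cars can be modelled by treating an entire travel plan as one ride whose members are all the commuters.

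A \textbf{domain} specifies a non-empty set $V_{i,R}$ of possible functions $v_{i,R}$ for each ride $R$ and each member $i$. Every choice of these functions, together with any $p_i\in[0,1]$, is a possible trip of $i$.

\begin{definition}
\label{def_rich}
A domain is \textbf{rich} if, for every ride $R$, all distinct $i,j\in N(R)$ and every $f\in V_{j,R}$, the function $u+\lambda p_i+\beta f$ belongs to $V_{j,R}$ for all $u,\lambda\in\R$ and $\beta\geq0$.
\end{definition}
For example, the domain of all valuations that are linear in each probability is rich. Richness is needed only in Section~\ref{sect_nec}.

A mechanism $(\pi,x)$ receives a profile $\hat\theta$ of reported trips from the domain and draws an allocation $a$ from a lottery $\pi(\hat\theta)$. It then observes the commitments $z\in\{0,1\}^N$, where $z_i=1$ with the true probability $p_i$, independently of the other commitments and of the lottery. Commuter $i$ pays $x_i(\hat\theta,a,z)\in\R$. Her \textbf{utility} is the expectation of $v_i(a,p)-x_i(\hat\theta,a,z)$, where $v_i$ and $p$ are the true ones. We write $W(\theta)=\max_{a\in\mathcal A}\sum_{i}v_i(a,p)$ for the optimal social welfare.

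\begin{definition}
A mechanism is \textbf{efficient} if it always chooses an allocation that attains $W(\hat\theta)$. It is \textbf{ex-post truthful} if a truthful report maximizes each commuter's utility whenever the others report truthfully. It is \textbf{individually rational} if all utilities are non-negative whenever everyone reports truthfully.
\end{definition}
This is the form of individual rationality that the proof in~\cite{ZRJ} establishes. We make no claim about a commuter's utility when others misreport.

\section{Tangent-Based-Pay Mechanisms}
\label{sect_mech}
\noindent Whatever commuter $i$ reports, her expected payment is affine in $p_i$. It therefore cannot follow the others' social welfare when that is nonlinear in $p_i$. It can, however, follow a tangent to a convex function, which is how proper scoring rules work~\cite{Savage}.

We call a function $f$ on a compact interval \textbf{DC} if it is a difference of two Lipschitz convex functions. We use the classical fact~\cite[Section~14]{RV} that the following are equivalent: $f$ is DC; $f$ is an indefinite integral of a function of bounded variation; and
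\begin{equation}
\label{eq_K}
K(f)=\sup_{s_0<\dots<s_n}\ \sum_{k=1}^{n-1}\left|\frac{f(s_{k+1})-f(s_k)}{s_{k+1}-s_k}-\frac{f(s_k)-f(s_{k-1})}{s_k-s_{k-1}}\right|<\infty .
\end{equation}
By compactness, a function on $[0,1]$ that is DC near every point is DC.

\begin{definition}
A function $v_{j,R}$ is \textbf{DC in commitment} if, for every $i\in N(R)\setminus\{j\}$ and all fixed values of the remaining probabilities, it is a DC function of $p_i\in[0,1]$.
\end{definition}
Functions with a Lipschitz derivative are DC, and so are continuous piecewise linear functions. Discontinuous functions are not. Neither is $s^3\sin(1/s)$, although it is continuously differentiable.

Given the reports of the commuters other than $i$, let
\begin{equation}
\label{eq_fa}
f_a(s)=\sum_{j\neq i}\hat v_j\bigl(a,(s,\hat p_{-i})\bigr),\qquad a\in\mathcal A,\ s\in[0,1].
\end{equation}
If $i$ has no ride in $a$, then $f_a$ is constant. Let $h_i$ be the largest of these constants. If the valuations are DC in commitment, there is a Lipschitz convex function $g_i\geq0$ such that $f_a+g_i$ is convex for every $a$. Indeed, we can write $f_a=c_a-d_a$ with $c_a,d_a$ Lipschitz and convex, and take $\sum_a d_a$ minus its minimum. We fix one such $g_i$ for each $\hat\theta_{-i}$, taking $g_i=0$ if all the $f_a$ are convex.

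The \emph{tangent-based-pay mechanism} chooses an allocation $\hat a$ that attains $W(\hat\theta)$. For each $i$ it takes an affine function $T_i$ with
\begin{equation}
\label{eq_support}
T_i\leq f_{\hat a}+g_i\ \text{ on }[0,1],\qquad T_i(\hat p_i)=f_{\hat a}(\hat p_i)+g_i(\hat p_i),
\end{equation}
and it charges
\begin{equation*}
x_i^{tan}=
\begin{cases}
h_i-T_i(1)&\text{if } z_i=1,\\
h_i-T_i(0)&\text{if } z_i=0.
\end{cases}
\end{equation*}
For linear valuations we have $g_i=0$ and $T_i=f_{\hat a}$, which gives the commit-based payment of~\cite{ZRJ}. For convex valuations we get the payment of~\cite{Cai}. The function $g_i$ plays the role of the utility floor in~\cite{Cowgill}.

\begin{theorem}
\label{thm_suff}
If all valuations in the domain are DC in commitment, then the tangent-based-pay mechanism is efficient, ex-post truthful and individually rational.
\end{theorem}
\begin{proof}
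Efficiency holds by construction. Suppose that the commuters other than $i$ report truthfully. None of $f_a$, $g_i$ and $h_i$ depends on $i$'s report. If her report leads to $\hat a$ and $T_i$, her utility is
\begin{align*}
v_i(\hat a,p)+T_i(p_i)-h_i&\leq v_i(\hat a,p)+f_{\hat a}(p_i)+g_i(p_i)-h_i\\
&\leq W(\theta)+g_i(p_i)-h_i .
\end{align*}
The last expression does not depend on her report, and both inequalities are equalities if she reports truthfully. It is non-negative because $W(\theta)\geq h_i$ and $g_i\geq0$.
\qed
\end{proof}

Commuter $i$ thus receives $g_i(p_i)$ on top of her marginal contribution. If all the $f_a$ satisfy $f_a''\geq-\kappa$ for some $\kappa\geq 0$, we can take $g_i(s)=\frac{\kappa}{2}(s-\frac12)^2\leq\kappa/8$.

When $g_i\neq0$, the payment can depend on the commitment of a commuter who is given no ride. This is why we can go beyond the convexity condition of~\cite{Cai}. A random check of such a commuter with any probability $\epsilon>0$ is enough: replace $T_i(z_i)$ by $T_i(\hat p_i)+(T_i(z_i)-T_i(\hat p_i))/\epsilon$ if she is checked, and by $T_i(\hat p_i)$ otherwise. Her expected payment is unchanged.

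\section{DC in Commitment is Necessary for Any Welfare Guarantee}
\label{sect_nec}
\noindent We begin with some intuition. Consider a driver $i$ and a rider $j$ whose value for the ride jumps at $p_i=r$. The designer might try to smooth the reported function before choosing the allocation. But the rider cares only about the value of her function at the true $p_i$, so she could distort its other values at no cost. The allocation must therefore follow her actual value. On the other hand, the driver's utility is convex in $p_i$, so the allocation, averaged over his costs, cannot jump at $r$. This suggests that the rider's value must be ignored when $p_i=r$.

The next theorem shows that the same happens for every failure of the DC condition, and that it spreads to all probabilities and to all members of the ride.

\begin{theorem}
\label{thm_main}
Let the domain be rich, and suppose that for some ride $R$ and some $j\in N(R)$, the set $V_{j,R}$ contains a function that is not DC in commitment. Then in every ex-post truthful mechanism, for any fixed reports of the commuters outside $N(R)$, the probability that $R$ is formed is the same for all reports of the members of $R$.
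\end{theorem}

Neither individual rationality nor any bound on the payments is assumed. The proof has four parts. Lemma~\ref{lem_ic} collects consequences of truthfulness. Lemma~\ref{lem_sing} shows that, where $j$'s function is not DC in $p_i$, the response of the mechanism to $j$'s value has derivative zero almost everywhere. This still allows step-like responses such as posted prices. Lemma~\ref{lem_rigid} uses $j$'s freedom to misreport her own probability to show that $i$'s value must then be ignored. Lemma~\ref{lem_spread} passes this on to the other members.

Throughout, fix a rich domain, an ex-post truthful mechanism and a ride $R$. Let $X$ denote the probability that $R$ is formed, as a function of those reports that have not been fixed. For a member of $R$, let $\trip{f,s}$ be the trip with the function $f$ for $R$, value zero for all other rides, and probability of commitment $s$. By richness, $f$ can be any constant or any affine function of another member's probability.

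The first lemma uses standard arguments; see~\cite{Rochet}, and~\cite{Eden} for part (a) with private interdependent valuations.

\begin{lemma}
\label{lem_ic}
Fix $i\in N(R)$ and the trips $\theta_{-i}$, reported truthfully.
\begin{enumerate}
\item[(a)] If $f,\tilde f\in V_{i,R}$ and $f(p_{-i})<\tilde f(p_{-i})$, then $X(\trip{f,s})\leq X(\trip{\tilde f,s})$ for all $s$.
\item[(b)] For $t\in\R$, let $U(t,s)$ be $i$'s utility when she has and reports the trip $\trip{t,s}$. Then $U$ is convex on $\R\times[0,1]$, and $X(\trip{t,s})$ is a subgradient of $U(\cdot,s)$ at $t$. For $t_0<t_1$, the function $s\mapsto\int_{t_0}^{t_1}X(\trip{t,s})\,dt$ is DC.
\item[(c)] For all $s$ and $\theta_i$, we have $\inf_t X(\trip{t,s})\leq X(\theta_i)\leq\sup_t X(\trip{t,s})$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $i$ has the trip $\trip{f,s}$ and reports $\hat\theta_i$, her utility has the form
\[
X(\hat\theta_i)f(p_{-i})+b_0(\hat\theta_i)+b_1(\hat\theta_i)s .
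\]
Adding the two incentive constraints between $\trip{f,s}$ and $\trip{\tilde f,s}$ gives (a).

By truthfulness, $U$ is a maximum of affine functions of $(t,s)$, attained by the truthful report. This gives convexity and the subgradient, so the integral in (b) equals $U(t_1,s)-U(t_0,s)$. Each $U(t,\cdot)$ is convex and has finite subgradients at $0$ and $1$, so it is Lipschitz. This proves (b).

Finally,
\[
U(0,s)+\int_0^t X(\trip{t',s})\,dt'=U(t,s)\geq X(\theta_i)t+b_0(\theta_i)+b_1(\theta_i)s .
\]
Letting $t\to\pm\infty$ gives (c).
\qed
\end{proof}

The next two lemmas are purely analytic. The idea of the first is to recover $\varphi$ from the mechanism, by comparing its response to a multiple of $\varphi$ with its response to a linear term.

\begin{lemma}
\label{lem_sing}
Let $\varphi:[0,1]\to\R$ be bounded, and let $\Psi$ be the set of functions $u+\lambda s+\beta\varphi(s)$ with $u,\lambda\in\R$ and $\beta\geq0$. Suppose that each $\psi\in\Psi$ is assigned a DC function $H_\psi$ on $[0,1]$, and that
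\begin{equation}
\label{eq_orderH}
\psi(s)<\chi(s)\ \Longrightarrow\ H_\psi(s)\leq H_\chi(s).
\end{equation}
Write $H(u,s)$ for $H_\psi(s)$ when $\psi$ is the constant $u$. If $\varphi$ is not DC on any interval that is a neighbourhood of $r$ in $[0,1]$, then $H(\cdot,r)$ has derivative zero almost everywhere.
\end{lemma}
\begin{proof}
By \eqref{eq_orderH}, $H(\cdot,s)$ is non-decreasing, and its one-sided limits satisfy
\begin{equation}
\label{eq_sandwich}
H(\psi(s)-,s)\leq H_\psi(s)\leq H(\psi(s)+,s).
\end{equation}
Suppose that the derivative $m(u)$ of $H(\cdot,r)$ is positive on a set of positive measure. We show that if $r<1$, then $\varphi$ is DC on $[r,r+\delta]$ for some $\delta>0$. The reflection $s\mapsto1-s$ gives the same on the left of $r$ if $r>0$, and together these contradict the hypothesis. Below, $\sigma\in[0,1-r]$ and $\phi(\sigma)=\varphi(r+\sigma)-\varphi(r)$.

\smallskip\noindent\emph{Step 1: a first-order expansion.}
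Let $d(u,\lambda)$ be the right derivative at $r$ of $H_\psi$ for $\psi(s)=u+\lambda(s-r)$. It exists and is finite because $H_\psi$ is DC. Fix $\lambda$ and let $\sigma\downarrow0$ along a sequence. By \eqref{eq_sandwich}, for all but countably many $u$ the corresponding difference quotients equal
\[
Q_\sigma(u+\lambda\sigma)+\frac{H(u+\lambda\sigma,r)-H(u,r)}{\sigma},\quad\text{where }
Q_\sigma(u)=\frac{H(u,r+\sigma)-H(u,r)}{\sigma}.
\]
The measurable functions $Q_\sigma$ converge pointwise to $d(\cdot,0)$, and hence in measure on bounded intervals. Translations preserve Lebesgue measure and are continuous for this convergence, so $Q_\sigma(\cdot+\lambda\sigma)$ has the same limit in measure. The second term tends to $\lambda m(u)$ almost everywhere. Hence $d(u,\lambda)=d(u,0)+\lambda m(u)$ for almost every $u$.

Choose $u_0$ such that this identity holds for all rational $\lambda$ and $0<m(u_0)<\infty$. Put $m=m(u_0)$ and $d=d(u_0,0)$. For $\lambda\in\R$ and $\beta\geq0$, define
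\[
e_{\lambda,\beta}(\sigma)=H_\psi(r+\sigma)-H(u_0,r),\quad\text{where }\psi(s)=u_0+\lambda(s-r)+\beta(\varphi(s)-\varphi(r)).
\]
These functions are DC. They vanish at $0$ by \eqref{eq_sandwich}, since $H(\cdot,r)$ is continuous at $u_0$. For rational $\lambda$, the right derivative of $e_{\lambda,0}$ at $0$ is $d+m\lambda$.

The ratio $q(\sigma)=\phi(\sigma)/\sigma$ is bounded for $\sigma>0$. Otherwise, as $\phi$ is bounded, $q$ would tend to $+\infty$ or to $-\infty$ along a sequence $\sigma\downarrow0$. In the first case, \eqref{eq_orderH} shows that the right derivative of $e_{0,1}$ at $0$ is at least $d+m\lambda$ for every rational $\lambda$. In the second case it is at most $d+m\lambda$ for every rational $\lambda$. Both are impossible because $m>0$.

For $(\lambda,\beta)\in(0,1)^2$, the number $\lambda+\beta q(\sigma)$ therefore stays in a bounded interval. We enclose it strictly between nearby points of an arbitrarily fine finite grid of rational slopes and apply \eqref{eq_orderH}. This gives
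\begin{equation}
\label{eq_expand}
e_{\lambda,\beta}(\sigma)/\sigma=d+m\bigl(\lambda+\beta q(\sigma)\bigr)+o(1)\qquad(\sigma\downarrow0),
\end{equation}
uniformly in $(\lambda,\beta)\in(0,1)^2$.

\smallskip\noindent\emph{Step 2: averaging over $\lambda$ and $\beta$.}
By Baire's theorem, for some $M$ the set of $(\lambda,\beta)$ with $K(e_{\lambda,\beta})\leq M$ is dense in a non-empty open set $O\subseteq(0,1)^2$. Fix $\sigma>0$. By \eqref{eq_sandwich}, the map $(\lambda,\beta)\mapsto e_{\lambda,\beta}(\sigma)$ is bounded on $O$. At every point outside countably many straight lines it is continuous, and its value is
\begin{equation}
\label{eq_ridge}
H\bigl(u_0+\lambda\sigma+\beta\phi(\sigma),\,r+\sigma\bigr)-H(u_0,r).
\end{equation}
Consequently, for each fixed choice of points in \eqref{eq_K}, the sum for $e_{\lambda,\beta}$ is at most $M$ for almost every $(\lambda,\beta)\in O$. Let $w$ be a smooth probability density with compact support in $O$, and put
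\[
A(\sigma)=-\iint e_{\lambda,\beta}(\sigma)\,\partial_\lambda w\,d\lambda\,d\beta,\qquad
B(\sigma)=-\iint e_{\lambda,\beta}(\sigma)\,\partial_\beta w\,d\lambda\,d\beta .
\]
Then $K(A)\leq M\iint|\partial_\lambda w|$ and $K(B)\leq M\iint|\partial_\beta w|$. So $A$ and $B$ are DC, and $A(0)=B(0)=0$.

Expression \eqref{eq_ridge} does not change when $(\lambda,\beta)$ moves in the direction $(\phi(\sigma),-\sigma)$. Its integral against the derivative of $w$ in that direction therefore vanishes, which means that
\begin{equation}
\label{eq_ratio}
\phi(\sigma)A(\sigma)=\sigma B(\sigma).
\end{equation}
Moreover, $\iint\partial_\lambda w=\iint\beta\,\partial_\lambda w=0$ and $\iint\lambda\,\partial_\lambda w=-1$. Hence \eqref{eq_expand} gives $A(\sigma)/\sigma\to m$ as $\sigma\downarrow0$.

\smallskip\noindent\emph{Step 3: recovering $\phi$.}
Let $A'$ and $B'$ be functions of bounded variation whose integrals are $A$ and $B$. For $\sigma>0$, put $\bar A(\sigma)=A(\sigma)/\sigma=\int_0^1A'(\xi\sigma)\,d\xi$, and define $\bar B$ likewise. The integral formula shows that $\bar A$ and $\bar B$ have bounded variation. Choose $\delta>0$ such that $\bar A\geq m/2$ on $(0,\delta]$. By \eqref{eq_ratio}, $\phi=\sigma B/A$ is locally Lipschitz on $(0,\delta]$, and almost everywhere
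\[
\phi'=\frac{\bar B+B'}{\bar A}-\frac{\bar B\,A'}{\bar A^2}.
\]
The right-hand side has bounded variation on $(0,\delta]$. Also, $\phi$ is continuous at $0$ because $q$ is bounded. So $\phi$ is DC on $[0,\delta]$.
\qed
\end{proof}

In the application of the next lemma, $\ell$ is $i$'s value for the ride as a function of $j$'s probability $y$, and $u$ is $j$'s value. We write $[c]_+=\max\{c,0\}$.

\begin{lemma}
\label{lem_rigid}
Suppose that each affine function $\ell$ on $[0,1]$ is assigned a convex function $U_\ell:\R\times[0,1]\to\R$ and a function $X_\ell:\R\times[0,1]\to[0,1]$, such that $X_\ell(u,y)$ is a subgradient of $U_\ell(\cdot,y)$ at $u$ and
\begin{equation}
\label{eq_orderX}
\ell(y)<\tilde\ell(y)\ \Longrightarrow\ X_\ell(u,y)\leq X_{\tilde\ell}(u,y).
\end{equation}
Write $X_t$ when $\ell$ is the constant $t$. Suppose that for all $y$ and all $t_0<t_1$, the function $u\mapsto\int_{t_0}^{t_1}X_t(u,y)\,dt$ has derivative zero almost everywhere. Then for every compact interval $J$ and every $y\in(0,1)$, the integral $\int_JX_t(u,y)\,du$ does not depend on $t$.
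\end{lemma}
\begin{proof}
We first note that the functions integrated below are Lebesgue measurable. The function $X_\ell$ lies between the two one-sided $u$-derivatives of $U_\ell$, which are measurable and agree almost everywhere. The map $(c,u,y)\mapsto X_{\ell+c}(u,y)$ is monotone in $c$, so it lies between its two one-sided limits along rational $c$. These too are measurable and agree almost everywhere.

Let $G_\ell(y)=\int_JX_\ell(u,y)\,du$. This is the difference of the values of $U_\ell(\cdot,y)$ at the ends of $J$, so it is continuous on $(0,1)$. Suppose that the conclusion fails for $J$. Then there is a compact interval $I\subset(0,1)$ such that
\[
\Phi(\ell)=\int_IG_\ell(y)\,dy
\]
is not the same for all constants $\ell$. By \eqref{eq_orderX}, $\Phi$ is non-decreasing in $\ell$. We give the plane of affine functions the maximum norm on $[0,1]$.

\smallskip\noindent\emph{Step 1: the map $\ell\mapsto X_\ell$ is continuous into $L^1(J\times I)$.}
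Fix $\ell$, and let $\gamma(y)=\lim_{\epsilon\downarrow0}(G_{\ell+\epsilon}(y)-G_{\ell-\epsilon}(y))$. For $y^*\in I$, put $\ell^\pm(y)=\ell(y)\pm(y-y^*)$. The continuous function $G_{\ell^+}-G_{\ell^-}$ is non-negative to the right of $y^*$ and non-positive to the left, so it vanishes at $y^*$. By \eqref{eq_orderX}, its absolute value is at least $\gamma(y)$ for $y\neq y^*$. Thus $\gamma(y)\to0$ as $y\to y^*$ with $y\neq y^*$. By compactness, $\{y\in I:\gamma(y)\geq\eta\}$ is finite for each $\eta>0$.

Dominated convergence now gives $\Phi(\ell+\epsilon)-\Phi(\ell-\epsilon)\to0$. If $\|\tilde\ell-\ell\|<\epsilon$, both $X_\ell$ and $X_{\tilde\ell}$ lie between $X_{\ell-\epsilon}$ and $X_{\ell+\epsilon}$. This proves the claim. In particular, $\Phi$ is continuous.

\smallskip\noindent\emph{Step 2: a consequence of convexity.}
Let $E_M$ be the set of those $\ell$ for which
\begin{equation}
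\label{eq_EM}
\iint\bigl[X_\ell(u,y)-X_\ell(u+\delta,y+\tau)\bigr]_+\,du\,dy\leq\frac{M\tau^2}{\delta}
\quad\text{for all }\delta>0,\ \tau\in\R,
\end{equation}
where the integral is over those $(u,y)$ for which both arguments lie in $J\times I$. By Step 1, $E_M$ is closed. We claim that every $\ell$ belongs to some $E_M$.

Put $\bar u=u+\delta/2$. The subgradient inequalities and convexity give
\begin{align*}
U_\ell(\bar u,y)&\geq U_\ell(u,y)+\tfrac\delta2X_\ell(u,y),\\
U_\ell(\bar u,y+\tau)&\geq U_\ell(u+\delta,y+\tau)-\tfrac\delta2X_\ell(u+\delta,y+\tau),\\
-2U_\ell(\bar u,y+\tfrac\tau2)&\geq-U_\ell(u,y)-U_\ell(u+\delta,y+\tau).
\end{align*}
The sum of the left-hand sides is non-negative by convexity. It is therefore at least $\delta/2$ times the integrand in \eqref{eq_EM}. This sum equals $D(y+\tau/2)-D(y)$, where $D(y)=U_\ell(\bar u,y+\tau/2)-U_\ell(\bar u,y)$. The convex function $U_\ell$ has a Lipschitz constant $C$ on $J\times I$, so $|D|\leq C|\tau|/2$. On integrating $D(y+\tau/2)-D(y)$ over $y$, everything cancels except two integrals of $D$ over intervals of length $|\tau|/2$. The result is at most $C\tau^2/2$. Hence \eqref{eq_EM} holds with $M=C|J|$.

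\smallskip\noindent\emph{Step 3: a uniform bound near a point where $\Phi$ increases.}
Let
\[
Z=\{\ell:\ \Phi(\ell+\epsilon)>\Phi(\ell-\epsilon)\text{ for all }\epsilon>0\}.
\]
By monotonicity, $Z$ is the set of points at which $\Phi$ is not locally constant. It is therefore closed and non-empty. Baire's theorem, applied to $Z$, gives $\ell_0\in Z$, $\rho>0$ and $M$ such that every $\ell\in Z$ with $\|\ell-\ell_0\|<2\rho$ lies in $E_M$.

We claim that every $\ell$ with $\|\ell-\ell_0\|<\rho$ lies in $E_M$, whether or not it lies in $Z$. Since $\ell_0\in Z$, we have $\Phi(\ell+\rho)>\Phi(\ell-\rho)$. So the closed interval $\{c\in[-\rho,\rho]:\Phi(\ell+c)=\Phi(\ell)\}$, which contains $0$, has an endpoint $c\in(-\rho,\rho)$. Then $\ell+c\in Z$, and so $\ell+c\in E_M$. The functions $X_{\ell+c}$ and $X_\ell$ are ordered and have the same integral over $J\times I$, so they agree almost everywhere on it. Hence $\ell\in E_M$.

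\smallskip\noindent\emph{Step 4: the contradiction.}
Put $\kappa=\rho/4$ and $Y(t,u,y)=X_{t'}(u,y)$, where $t'$ is the constant $\ell_0(y)+t$. Let $P$ be a compact rectangle in the interior of $J\times I$. Fix $L>0$, take $\delta=L\tau$, and let $\tau>0$ be small enough that all points used below lie in $J\times I$.

Consider $\ell(y)=\ell_0(y)+c+\kappa y$ for $c\in[-2\kappa,\kappa]$. These functions lie in $E_M$. For each $(u,y)$, \eqref{eq_orderX} gives $X_\ell(u,y)=Y(c+\kappa y,u,y)$ for all but countably many $c$. We apply \eqref{eq_EM} with the shift $-\tau$, integrate over $c$, and substitute $t=c+\kappa(y-\tau)$. This gives
\[
\iint_P\int_{-\kappa}^{\kappa}\bigl[Y(t+\kappa\tau,u,y)-Y(t,u+\delta,y-\tau)\bigr]_+\,dt\,du\,dy\leq\frac{3\kappa M\tau}{L}.
\]
In the same way, the functions $\ell_0+t$ for $t\in[-\kappa,\kappa]$ and the shift $+\tau$ give
\[
\iint_P\int_{-\kappa}^{\kappa}\bigl[Y(t,u+\delta,y-\tau)-Y(t,u+2\delta,y)\bigr]_+\,dt\,du\,dy\leq\frac{2\kappa M\tau}{L}.
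\]
Adding these, we obtain $\iint_PF_\tau\leq5\kappa M/L$, where
\[
F_\tau(u,y)=\frac1\tau\int_{-\kappa}^{\kappa}\bigl[Y(t+\kappa\tau,u,y)-Y(t,u+2L\tau,y)\bigr]_+\,dt .
\]

Let $\Delta(u,y)=Y(\kappa/2,u,y)-Y(-\kappa/2,u,y)\geq0$. Since $Y$ is non-decreasing in $t$, for $\tau\leq1/2$ we have
\[
\int_{-\kappa}^{\kappa}\bigl(Y(t+\kappa\tau,u,y)-Y(t,u,y)\bigr)\,dt\geq\kappa\tau\,\Delta(u,y).
\]
By the hypothesis of the lemma, for each $y$ and almost every $u$,
\[
\int_{-\kappa}^{\kappa}\bigl(Y(t,u+2L\tau,y)-Y(t,u,y)\bigr)\,dt=o(\tau).
\]
Thus $\liminf F_\tau\geq\kappa\Delta$ almost everywhere along any sequence $\tau\downarrow0$, and Fatou's lemma gives $\iint_P\Delta\leq5M/L$. As $L$ and $P$ are arbitrary, $\Delta=0$ almost everywhere on $J\times I$. By \eqref{eq_orderX}, it follows that $\Phi(\ell_0+\kappa/4)=\Phi(\ell_0-\kappa/4)$, which contradicts $\ell_0\in Z$.
\qed
\end{proof}

We now return to the mechanism.

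\begin{lemma}
\label{lem_spread}
Let $i$ and $k$ be distinct members of $R$. Fix the trips of all other commuters and a number $y\in[0,1]$. Suppose that for a dense set of constants $u\in\R$, the probability $X$ does not depend on $\theta_i$ when $\theta_k=\trip{u,y}$. Then $X$ is the same for all $(\theta_i,\theta_k)$.
\end{lemma}
\begin{proof}
For $u$ in the dense set, let $c(u)$ be the common value of $X(\theta_i,\trip{u,y})$. Take $u$ and $u'$ in this set, and let $\theta_k=\trip{\ell,y}$, where $\ell$ is an affine function of $p_i$ with $\ell(0)<u$ and $\ell(1)>u'$. Then
\[
c(u')\leq X(\trip{0,1},\theta_k)\leq\sup_tX(\trip{t,0},\theta_k)\leq c(u).
\]
The outer inequalities are Lemma~\ref{lem_ic}(a) for $k$, and the middle one is Lemma~\ref{lem_ic}(c) for $i$. By symmetry, $c(u)$ is a constant $c$. By monotonicity in $u$, we have $X(\theta_i,\trip{u,y})=c$ for all $u\in\R$ and all $\theta_i$. Lemma~\ref{lem_ic}(c) for $k$ now gives $X(\theta_i,\theta_k)=c$ for every $\theta_k$.
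\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm_main}]
There are $f\in V_{j,R}$, a member $i\neq j$, and probabilities $p_k^*$ of the remaining members such that $\varphi(s)=f(s,p^*)$ is not DC in $s=p_i$. Choose $r\in[0,1]$ near which $\varphi$ is not DC. Fix the trips of the commuters outside $N(R)$. For the moment, also give each member $k\neq i,j$ the probability $p_k^*$ and an arbitrary valuation.

Fix $y\in[0,1]$ and $t_0<t_1$. For $\psi(s)=u+\lambda s+\beta\varphi(s)$ with $\beta\geq0$, let
\[
H_\psi(s)=\int_{t_0}^{t_1}X\bigl(\trip{t,s},\trip{u+\lambda p_i+\beta f,\,y}\bigr)\,dt ,
\]
where the two arguments are the trips of $i$ and $j$. These trips are in the domain by richness, and $\psi$ determines $u,\lambda,\beta$ because $\varphi$ is not affine. Each $H_\psi$ is DC by Lemma~\ref{lem_ic}(b) for $i$, and \eqref{eq_orderH} holds by Lemma~\ref{lem_ic}(a) for $j$. Lemma~\ref{lem_sing} shows that
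\[
u\mapsto\int_{t_0}^{t_1}X\bigl(\trip{t,r},\trip{u,y}\bigr)\,dt
\]
has derivative zero almost everywhere. This holds for all $y$ and all $t_0<t_1$.

For an affine function $\ell$ of $p_j$, let $X_\ell(u,y)=X(\trip{\ell,r},\trip{u,y})$, and let $U_\ell(u,y)$ be $j$'s utility at this truthful profile. The remaining hypotheses of Lemma~\ref{lem_rigid} hold by Lemma~\ref{lem_ic}(b) for $j$ and Lemma~\ref{lem_ic}(a) for $i$. Take $y=1/2$ in its conclusion and let $t\to\pm\infty$. We find that $\sup_tX_t(u,1/2)$ and $\inf_tX_t(u,1/2)$ have the same integral over every compact interval, so they are equal for almost every $u$. For each such $u$, Lemma~\ref{lem_ic}(c) shows that $X$ does not depend on $\theta_i$ when $\theta_j=\trip{u,1/2}$. By Lemma~\ref{lem_spread}, $X$ does not depend on $(\theta_i,\theta_j)$.

We have proved the following statement for $S=\{i,j\}$: if each member $k\notin S$ has the probability $p_k^*$ and an arbitrary valuation, then $X$ does not depend on the trips $\theta_S$ of the members in $S$. Suppose that it holds for some $S\supseteq\{i,j\}$, and let $k\in N(R)\setminus S$. Fix trips with the probabilities $p^*$ for the members outside $S\cup\{k\}$. For any fixed trips of $S\setminus\{i\}$, Lemma~\ref{lem_spread} applies to $i$ and $k$ with $y=p_k^*$. Hence $X(\theta_S,\theta_k)=X(\theta_S,\trip{0,p_k^*})$ for all $\theta_S$ and $\theta_k$, and the right-hand side does not depend on $\theta_S$. So the statement holds for $S\cup\{k\}$. By induction it holds for $S=N(R)$.
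\qed
\end{proof}

\begin{corollary}
\label{cor}
For a rich domain, the following are equivalent.
\begin{enumerate}
\item All valuations in the domain are DC in commitment.
\item There is an efficient, ex-post truthful and individually rational mechanism.
\item For some $c>0$ and $C\geq0$, there is an ex-post truthful mechanism whose expected social welfare is at least $c\,W(\theta)-C$ at every truthful profile $\theta$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement implies the second by Theorem~\ref{thm_suff}, and the second implies the third. Suppose that the first fails for a ride $R$, and consider any ex-post truthful mechanism. Fix all probabilities, give one member the constant value $t$ for $R$, and set all other values to zero. By Theorem~\ref{thm_main}, $R$ is formed with a probability $X$ that does not depend on $t$. The third statement would give $Xt\geq c\max\{t,0\}-C$ for all $t$. Letting $t\to-\infty$ forces $X=0$, while letting $t\to+\infty$ forces $X\geq c$.
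\qed
\end{proof}

In the threshold example of~\cite{ZRJ}, a rider's value is proportional to $p_i$ if $p_i\geq r$ and is zero otherwise, where $r\in(0,1]$. This function is discontinuous. Hence no welfare guarantee of the above form is possible on any rich domain that contains it, even if $r$ is publicly known and all other commuters have linear valuations.

\section{Mechanisms with Two Observed Commitments}
\label{sect_two}
\noindent Commuters often book the same trip for several days. Suppose now that the mechanism observes two independent commitments $z_i,z_i'$ of each commuter, each equal to $1$ with probability $p_i$. The rest of the model is unchanged. Since $z_iz_i'$ has mean $p_i^2$, the expected payment can be any quadratic function of $p_i$. The use of repeated observations in this way is known from property elicitation~\cite{Multi}.

We call $v_{j,R}$ \textbf{piecewise smooth} if it is bounded and, as a function of any one probability with the others fixed, it is twice differentiable at all but finitely many points. It may jump at the exceptional points, and their locations may be private.

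\begin{theorem}
\label{thm_two}
If two independent commitments of each commuter are observed and all valuations in the domain are piecewise smooth, then there is an efficient, ex-post truthful and individually rational mechanism.
\end{theorem}
\begin{proof}
Define $f_a$ and $h_i$ as in Section~\ref{sect_mech}. Let $S$ be the finite set of points at which some $f_a$ is not twice differentiable. If $S$ is empty, let $g_i=0$. Otherwise, let $g_i=0$ on $S$ and $g_i=\max_a(\sup f_a-\inf f_a)$ outside $S$. In both cases $g_i$ is non-negative and depends only on $\hat\theta_{-i}$.

Let $\hat a$ attain $W(\hat\theta)$, and put $F=f_{\hat a}+g_i$. We claim that there are $b$ and $L$ such that
\[
T_i(s):=F(\hat p_i)+b(s-\hat p_i)-L(s-\hat p_i)^2\leq F(s)\qquad\text{for all }s\in[0,1].
\]
If $\hat p_i\notin S$, take $b=F'(\hat p_i)$. For large $L$, the inequality holds near $\hat p_i$ by Taylor's theorem, and elsewhere because $F$ is bounded. If $\hat p_i\in S$, take $b=0$. The choice of $g_i$ gives $F(s)\geq F(\hat p_i)$ for all $s\notin S$, and a large $L$ takes care of the finitely many other points of $S$.

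Write $T_i(s)=c_0+c_1s+c_2s^2$. The mechanism chooses $\hat a$ and charges $i$ the amount $h_i-c_0-c_1z_i-c_2z_iz_i'$. Her expected payment is $h_i-T_i(p_i)$, and $T_i$ satisfies \eqref{eq_support}. The proof of Theorem~\ref{thm_suff} now applies without change.
\qed
\end{proof}

If the valuations are twice differentiable everywhere, then $g_i=0$ and each commuter's utility is exactly her marginal contribution $W(\theta)-h_i$. Near a threshold, on the other hand, $L$ and hence the realized payments can be arbitrarily large.

\section{Conclusions}
\label{sect_con}
We have determined how far the linearity condition of~\cite{ZRJ} can be relaxed on rich domains when one commitment of each commuter is observed. If the valuations are DC in commitment, the optimal social welfare can be implemented in an ex-post equilibrium. Otherwise, every ex-post truthful mechanism ignores the members of some ride when deciding whether to form it. A second independent observation restores efficiency for thresholds and all other piecewise smooth valuations.

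Several questions remain. Theorem~\ref{thm_main} uses exact ex-post truthfulness and values that range over the whole real line. It does not settle what can be achieved with a known bound on the values, or under Bayesian or approximate truthfulness. We have not identified the largest class of valuations that two observations can handle. Finally, our mechanisms may run a deficit and require an optimal allocation to be computed, as the commit-based-pay mechanism does.

\end{document}
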